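\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\A{\mathcal{A}}
\renewcommand\S{\mathcal{S}}
\newcommand\res{\mathcal{E}}
\newcommand\G{\mathcal{G}}
\newcommand\KL{\mathtt{KL}}
\newcommand\Var{\mathrm{Var}}
\newcommand\gap{\mathrm{gap}}
\newcommand\unif{\pi^{\mathrm{u}}}
\newcommand\eps{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[1]{\langle #1 \rangle}

\title{Minimax Sample Complexity for Natural Policy Gradient with Log-linear Policy Parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many simulator queries are needed to find an $\eps$-optimal policy in a discounted Markov decision process when the Q-functions of log-linear policies are linear in $d$ known features. Let $H$ be the effective horizon and $C$ the distribution mismatch coefficient. For small $\eps$, the answer is $d\min\{d,\log C\}H^3/\eps^2$, up to a factor logarithmic in $d$, $H$ and $\log|\A|$. The upper bound is attained in polynomial time by unregularized natural policy gradient with a pessimistic critic, and it requires no linearity of the transition kernel. All polynomial dependence on $C$ is confined to an additive term that depends neither on $\eps$ nor on the number of states. When every policy has a linear Q-function, we show that the mismatch condition holds automatically. The sample complexity for small $\eps$ is then $\widetilde\Theta(dH^3/\eps^2)$, which is the tabular rate with $d$ in place of $|\S||\A|$. The previous bound in this setting was $\widetilde O(d^2H^6/\eps^2)$.
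\end{abstract}

\section{Introduction}
In Reinforcement Learning (RL), an agent learns to act in an unknown environment from sampled transitions, and these samples are usually the main cost of learning. Policy optimization methods such as natural policy gradient (NPG) \citep{kakade01} aim to control this cost by working with a parametrized class of policies. It is therefore natural to ask how many samples they need, and whether any method could use fewer.

For finite state and action spaces $\S$ and $\A$, the answer is known. With a generative model and discount factor $\gamma=1-1/H$, finding an $\eps$-optimal policy takes $\widetilde\Theta(|\S||\A|H^3/\eps^2)$ queries. This was first proved for small $\eps$ by \citet{azar13}, and the range of $\eps$ was later enlarged \citep{sidford18,li20}. Nearly optimal bounds are also available for methods based on mirror descent \citep{kozuno22,barua26}.

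Linear function approximation aims to replace $|\S||\A|$ with the dimension $d$ of a feature map. To our knowledge, the factor $H^3$ has only been retained when the transition kernel is itself linear. In that case, \citet{kitamura23} obtain $\widetilde O(d^2H^3/\eps^2)$, and $\widetilde O(dH^3/\eps^2)$ is possible if all features are convex combinations of $d$ known ones \citep{yang19,wang21}. Policy optimization calls for a weaker assumption, namely that the Q-functions of policies are linear \citep{lsw20,yin22}. When this holds for all policies, \citet{weisz22} give an upper bound of $\widetilde O(d^2H^6/\eps^2)$ and, using exponentially many actions, a lower bound of $\Omega(d^2H^3/\eps^2)$.

NPG only evaluates log-linear policies, so it needs even less. \citet{alfano22} and \citet{yuan23} show that it converges linearly up to an error floor, building on \citet{agarwal21} and \citet{xiao22}; see \citet{alfano23} and \citet{nanda26} for extensions. The resulting sample complexity is far from the tabular one. Combined with Monte Carlo regression, the theorem of \citet{alfano22} calls for about $\nu_\mu^3|\A|\kappa dH^6/\eps^2$ transitions, where $\nu_\mu\geq H$ is a distribution mismatch coefficient and $\kappa$ is a condition number.

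We show that, at high accuracy, almost all of this overhead can be removed, and we identify the part that cannot.
\begin{itemize}
\item Suppose that log-linear policies have linear Q-functions and that the mismatch coefficient is $C$. Then NPG with a suitable critic needs about $d\min\{d,\log C\}H^3/\eps^2$ queries, plus a polynomial term that does not depend on $\eps$ (Theorem~\ref{thm:upper}).
\item If all policies have linear Q-functions, no mismatch assumption is needed and $\log C$ can be replaced by $\log(d|\A|H)$ (Theorem~\ref{thm:all}). For small $\eps$, this closes the gap between $H^3$ and $H^6$ left by \citet{weisz22}.
\item Both rates are optimal up to a logarithmic factor, and the dependence on $\log C$ already appears with two actions (Theorem~\ref{thm:lower}).
\end{itemize}
The additive term is a polynomial of high degree. Our results thus settle the sample complexity for $\eps$ below an inverse-polynomial threshold, which does not involve $|\S|$, and not for every $\eps$.

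Our analysis rests on the observation that only one function has to be estimated precisely: the Bellman residual of a rough approximation of $Q^\star$. Without linear transitions, this residual is not linear in the features. It is, however, linear in the expected temporal differences of the features, with small coefficients, so a coarse estimate of these differences suffices. We estimate the residual on a random finite set of state-action pairs, which we call checkpoints. At each NPG iteration, we then use the most pessimistic critic that is consistent with this estimate. The mismatch coefficient only determines the number of checkpoints, and it reaches the leading term through a union bound.

Several ingredients come from earlier work. We use the total variance bound of \citet{azar13} and recentering around a reference value function as in \citet{sidford18}. Variance-weighted optimal design is used by \citet{kitamura23}, and our regression weights are the optimal instruments of \citet{chamberlain87}. Pairing mirror descent with a pessimistic critic comes from offline RL \citep{zanette21,xie21}. Testing Bellman equations by resampling appears in \citet{weisz21} and \citet{mhammedi24}. The proof of Theorem~\ref{thm:all} adapts to stationary policies an idea of \citet{weisz23}, who skip the states where all actions have nearly equal values.

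Sections~\ref{sec:setting} and~\ref{sec:npg} describe the setting and the policy update. Section~\ref{sec:main} gives the algorithm and the results, Section~\ref{sec:analysis} proves them, and Section~\ref{sec:conc} concludes.

\section{Setting}
\label{sec:setting}
We work with a Markov Decision Process (MDP) $(\S,\A,P,r,\gamma,\mu)$. The state space $\S$ is countable, the action space $\A$ is finite with $|\A|\geq2$, the rewards $r(s,a)$ lie in $[0,1]$, and $\mu$ is the law of the initial state. We assume that $H:=1/(1-\gamma)\geq 2$. The agent does not know $P$ or $r$, but it has a generative model: a \emph{query} at $z=(s,a)$ returns $r(z)$ and an independent successor $s'\sim P(\cdot|z)$. A draw from $\mu$, or from the distributions $\rho$ and $\chi$ introduced below, also counts as a query.

Policies are stationary and may be randomized. Their value functions are
\[Q^\pi(s,a)=\E_\pi\Big[\sum_{h\geq0}\gamma^hr(s_h,a_h)\,\Big|\,s_0=s,a_0=a\Big],\qquad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a).\]
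A policy $\pi^\star$ is optimal if it maximizes $V^\pi(s)$ at every state, and $V^\star,Q^\star$ are its value functions. For a function $f$ of the state, let $f(\mu)=\E_{s\sim\mu}f(s)$ and $Pf(z)=\E_{s'\sim P(\cdot|z)}f(s')$. A policy $\pi$ is $\eps$-optimal if $V^\star(\mu)-V^\pi(\mu)\leq\eps$.

The visitation distribution $d^\pi_\mu(s,a)=(1-\gamma)\sum_h\gamma^h\Pr_{\pi,\mu}(s_h=s,a_h=a)$ satisfies, for every bounded $f$,
\begin{equation}\label{eq:flow}
H\,\E_{(s,a)\sim d^\pi_\mu}[f(s)-\gamma Pf(s,a)]=f(\mu).
\end{equation}
We also use the performance difference lemma \citep{kl02},
\begin{equation}\label{eq:pdl}
V^{\pi'}(s)-V^\pi(s)=\E_{\pi'}\Big[\sum_{h\geq0}\gamma^h\ip{Q^\pi_{s_h},\pi'_{s_h}-\pi_{s_h}}\,\Big|\,s_0=s\Big],
\end{equation}
where $\pi_s=\pi(\cdot|s)$ and $Q_s=Q(s,\cdot)$.

\subsection{Notation}
Superscripts $t$ and $\star$ refer to the iterate $\pi^t$ and to $\pi^\star$. We write $\norm{\cdot}$ for the Euclidean norm, $\ip{\pi,q}$ for the function $s\mapsto\ip{\pi_s,q_s}$, and $\Var_z f$ for the variance of $f$ under $P(\cdot|z)$. The symbol $\tau$ denotes an independent time with $\Pr(\tau=h)=(1-\gamma)\gamma^h$ for $h\geq0$. The notation $\widetilde O,\widetilde\Theta$ hides logarithmic factors, including $\log|\A|$.

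The Bellman residual of a bounded function $q:\S\times\A\to\R$ is $\res^\pi q=r+\gamma P\ip{\pi,q}-q$. Since $\res^\pi Q^\pi=0$, we have
\begin{equation}\label{eq:res}
\norm{\res^\pi q}_\infty\leq2\norm{q-Q^\pi}_\infty,\qquad (Q^\pi-q)(z)=H\,\E_\pi\big[\res^\pi q(s_\tau,a_\tau)\,\big|\,(s_0,a_0)=z\big].
\end{equation}

\section{Natural policy gradient and mirror descent}
\label{sec:npg}
\textit{Policy class} --- Given a known feature map $\phi:\S\times\A\to\R^d$, the log-linear policies are $\pi_\theta(a|s)\propto\exp(\theta^\top\phi(s,a))$ for $\theta\in\R^d$. We write $\phi^\pi(s)=\sum_a\pi(a|s)\phi(s,a)$. Entropy is at most $\log|\A|$, so for $\beta>0$,
\begin{equation}\label{eq:soft}
\pi_s\propto\exp(q_s/\beta)\quad\Longrightarrow\quad\ip{\pi_s,q_s}\geq\max_aq(s,a)-\beta\log|\A|.
\end{equation}

\textit{Natural Policy Gradient} --- Given a critic $\widehat Q^t=\phi^\top\widehat w_t$, the update is $\theta_{t+1}=\theta_t+\eta\widehat w_t$, with $\pi^t=\pi_{\theta_t}$. At each state, this is the mirror descent step $\pi^{t+1}_s\propto\pi^t_s\exp(\eta\widehat Q^t_s)$. For every distribution $p$ on $\A$, it satisfies the three-point identity
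\begin{equation}\label{eq:three}
\eta\ip{\widehat Q^t_s,p-\pi^{t+1}_s}=\KL(p,\pi^t_s)-\KL(p,\pi^{t+1}_s)-\KL(\pi^{t+1}_s,\pi^t_s).
\end{equation}
We keep this update. The gain in sample complexity comes from the initialization and from the critic.

\section{Main results}
\label{sec:main}
We first give the assumptions and the algorithm, and then the upper and lower bounds.

\subsection{Algorithm and linear function approximation}
\label{sub:alg}
\begin{assumption}[Bias error]\label{ass:bias}
For every $\theta\in\R^d$, there is $w^\theta\in\R^d$ such that $\norm{Q^{\pi_\theta}-\phi^\top w^\theta}_\infty\leq\zeta$.
\end{assumption}
Here $\zeta^2$ plays the role of the bias error of \citet{alfano22}. Their assumption is weaker, as it only bounds mean squared errors along the iterates. Like them, we assume nothing about the Q-functions of other policies or about the form of $P$.

\begin{assumption}[Condition number]\label{ass:cond}
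The agent can sample from a distribution $\rho$ on $\S\times\A$ with a known invertible matrix $\Sigma_\rho=\E_\rho[\phi\phi^\top]$, and $\phi(z)^\top\Sigma_\rho^{-1}\phi(z)\leq\kappa$ for all $z$.
\end{assumption}
This is a uniform version of the usual relative condition number, and it concerns the features alone. For any compact set of vectors spanning $\R^d$, some distribution achieves $\kappa=d$ \citep{kw60}. For a finite set, a distribution achieving $2d$ can be computed in polynomial time \citep{todd16}. We change coordinates so that $\Sigma_\rho=I$. Then $\norm{\phi(z)}^2\leq\kappa$ and $d\leq\kappa$. A \emph{rollout} of $\pi$ draws $(s_0,a_0)\sim\rho$ and follows $\pi$ until $s_{\tau+1}$ is observed, at an expected cost of $H+1$ queries.

\begin{assumption}[Distribution mismatch]\label{ass:mis}
The agent can sample from a distribution $\chi$ on $\S\times\A$ such that $d^\star_\mu\leq C\chi$ for some optimal policy $\pi^\star$.
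\end{assumption}
The mismatch assumption of \citet{alfano22} gives Assumption~\ref{ass:mis} with $\chi(s,a)=\mu(s)/|\A|$ and $C=|\A|\nu_\mu/H$.

Given an accuracy $\eps>0$ and a confidence level $\delta\in(0,1)$, set
\begin{gather*}
\ell=2+\log|\A|,\qquad\beta=100\kappa H^3\eps,\qquad R=2H\ell\beta,\qquad B=3\kappa R,\qquad\eta=\frac{\eps}{H^2B^2},\\
T=\Big\lceil\frac{H^3\ell B^2}{\eps^2}\Big\rceil,\qquad m=\Big\lceil324C^2\kappa T^2\log\frac4\delta\Big\rceil,\qquad n=\Big\lceil36\kappa T^2\log\frac{20mT}{\delta}\Big\rceil,\\
L=\log\frac{8\min\{m,5^d\}}{\delta},\qquad N=\Big\lceil\frac{dH^3L}{\eps^2}\Big\rceil+m.
\end{gather*}
Since $B$ is proportional to $\eps$, none of $T,m,n,L$ depends on $\eps$. The algorithm has three phases.

\medskip\noindent\textbf{Phase 1: warm start.} Run the procedure of Lemma~\ref{lem:warm} to obtain $\bar w$ such that $\bar Q=\phi^\top\bar w$ is within $\beta$ of $Q^\star$. Set $\theta_0=\bar w/\beta$ and $\bar V=\ip{\pi^0,\bar Q}$.

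\medskip\noindent\textbf{Phase 2: estimation of the residual $y=\res^0\bar Q$.}
\begin{enumerate}
\item Draw independent checkpoints $z_1,\dots,z_m\sim\chi$.
\item At each $z_i$, draw $n$ pairs $(s',s'')$ of independent successors. With averages taken over these pairs, set
\[\widehat\psi_i=\phi(z_i)-\gamma\,\mathrm{avg}\,\phi^0(s'),\qquad\sigma_i^2=2H+\mathrm{avg}\,\tfrac{\gamma^2}{2}\big(\bar V(s')-\bar V(s'')\big)^2,\qquad x_i=\widehat\psi_i/\sigma_i.\]
\item Compute a distribution $\lambda$ on $\{1,\dots,m\}$ with $x_i^\top(\sum_k\lambda_kx_kx_k^\top)^{-1}x_i\leq2d$ for all $i$. Here and below, inverses are taken on the span of the $x_i$.
\item Draw $N_i=\lceil N\lambda_i\rceil$ new successors $s'_{ij}$ of each $z_i$. Let $Y_{ij}=r(z_i)+\gamma\bar V(s'_{ij})-\bar Q(z_i)$ and set
\[G=\sum_kN_kx_kx_k^\top,\qquad\widehat y_i=\widehat\psi_i^\top G^{-1}\sum_{k,j}x_kY_{kj}/\sigma_k.\]
\end{enumerate}

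\noindent\textbf{Phase 3: NPG with a pessimistic critic.} For $t=0,\dots,T-1$, define the known functions $g_t=\ip{\pi^t,\bar Q}-\bar V$ and $f_{t,u}=g_t+u^\top\phi^t$, where $u\in\R^d$, and proceed as follows.
\begin{enumerate}
\item Let $\widetilde u_t$ be the average of $\gamma Hg_t(s_{\tau+1})\phi(s_0,a_0)$ over $n$ rollouts of $\pi^t$.
\item Draw $n$ new states from $\mu$ and $n$ new successors of each $z_i$. Let $\widehat\mu_t$ and $\widehat P_t(\cdot|z_i)$ be their empirical laws.
\item Let $u_t$ be a solution, and $J_t$ the value, of the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\min_u\ f_{t,u}(\widehat\mu_t)\quad\text{subject to}\quad&\norm{u-\widetilde u_t}_\infty\leq R,\\
&\widehat y_i+\gamma\widehat P_tf_{t,u}(z_i)-\phi(z_i)^\top u\leq20\eps\sigma_iH^{-3/2}\quad\forall i.
\end{aligned}
\end{equation}
If the program is infeasible, stop and return $\pi^0$.
\item Update $\theta_{t+1}=\theta_t+\eta\widehat w_t$ with $\widehat w_t=\bar w+u_t$.
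\end{enumerate}
Return the iterate $\pi^t$, $t<T$, with the largest $J_t$.

\medskip
The last $m$ constraints in \eqref{eq:lp} are empirical Bellman inequalities, because
\begin{equation}\label{eq:key}
\res^t(\bar Q+\phi^\top u)=y+\gamma Pf_{t,u}-\phi^\top u.
\end{equation}
The term $y$ is the same at every iteration. The function $f_{t,u}$ changes, but its size is proportional to $\eps$, so $Pf_{t,u}$ can be estimated at a cost that does not depend on $\eps$.

\subsection{Minimax sample complexity}
\begin{theorem}[Sample complexity of NPG with log-linear parametrization]\label{thm:upper}
Let Assumptions~\ref{ass:bias}, \ref{ass:cond} and~\ref{ass:mis} hold, and let $\sqrt dH\zeta\leq\eps\leq(100\kappa H^3\ell)^{-1}$. With probability at least $1-\delta$, the algorithm returns a $200\eps$-optimal log-linear policy. Its expected number of queries is at most a universal constant times
\[\frac{dH^3}{\eps^2}\Big(\min\{d,\log(C\kappa H\ell)\}+\log\frac1\delta\Big)+Tnm.\]
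The term $Tnm$ does not depend on $\eps$ and is polynomial in $C,\kappa,H,\ell$ and $\log(1/\delta)$.
\end{theorem}
The computation consists of averages, one design problem, one least squares problem and $T$ linear programs in $d$ variables. The error floor is of order $\sqrt dH\zeta$ and involves none of $C$, $\kappa$ and $|\A|$. We have not optimized the additive term, which is $\widetilde O(C^2\kappa^{22}H^{55})$.

The next result shows that Assumption~\ref{ass:mis} can be dropped when linearity extends to all policies.
\begin{theorem}[No mismatch assumption]\label{thm:all}
Let Assumption~\ref{ass:cond}  hold, and suppose that every stationary policy has a Q-function of the form $\phi^\top w$. Then Assumption~\ref{ass:mis} holds with $C=2|\A|\kappa H^2$, for a distribution $\chi$ that can be sampled with $O(H)$ queries in expectation. Consequently, if $\kappa\leq2d$, then for every $\eps>0$ an $\eps$-optimal policy can be found with probability at least $1-\delta$ using
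\[O\Big(\frac{dH^3}{\eps^2}\Big(\min\{d,\log(d|\A|H)\}+\log\frac1\delta\Big)\Big)+\mathrm{poly}\Big(d,H,|\A|,\log\frac1\delta\Big)\]
queries in expectation.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $H\geq5$ and $0<\eps\leq H/100$. Let $b,J$ be positive integers with $J\leq H/2$ and $k:=bJ\leq d/3$. There is a family of finite MDPs with $2^b$ actions and a common feature map of dimension at most $d$ with the following properties.
\begin{enumerate}
\item Assumptions~\ref{ass:bias}, \ref{ass:cond} and~\ref{ass:mis} hold with $\zeta=0$, $\kappa\leq d$, $\chi(s,a)=\mu(s)/|\A|$ and $C=2^{2k+3}$. If $J=1$, every policy has a linear Q-function.
\item Any algorithm that returns an $\eps$-optimal policy with probability at least $9/10$ on every member makes at least $10^{-7}\,dkH^3/\eps^2$ queries in expectation on some member.
\end{enumerate}
\end{theorem}
To compare the bounds, take $\delta=1/10$, $\kappa\leq2d$, $d\geq3$ and $C\geq32$. Choosing $J=1$ and the largest admissible $b$ gives the lower bound $\Omega(d\min\{d,\log C\}H^3/\eps^2)$. The leading term of Theorem~\ref{thm:upper} is therefore optimal up to a factor $O(\log(dH\ell))$, and up to a constant when $C\geq dH\ell$. In the same way, the leading term of Theorem~\ref{thm:all} is optimal up to a factor $O(\log(dH))$.

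\begin{remark}[Tabular setting and linear MDPs]
With indicator features and uniform $\rho$, we have $\kappa=d=|\S||\A|$, and Theorem~\ref{thm:all} gives the rate of \citet{azar13}. The theorem also covers linear MDPs \citep{jin20}. When the number of actions is polynomial, it saves a factor of nearly $d$ over the leading term of \citet{kitamura23}.
\end{remark}

\begin{remark}[Log-linear policies versus all policies]
Let $d\geq3H/2$, $b=1$ and $J=\lfloor H/2\rfloor$. Theorem~\ref{thm:lower} gives two-action problems that have zero bias for all log-linear policies and require $\Omega(dH^4/\eps^2)$ queries. By Theorem~\ref{thm:all}, for small $\eps$ this assumption is statistically harder than linearity for all policies, by a factor of nearly $H$.
\end{remark}

\section{Analysis}
\label{sec:analysis}
We begin with five lemmas, which assume the hypotheses of Theorem~\ref{thm:upper}. Let $\Lambda=T\eps/H$. The parameters satisfy
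\begin{equation}\label{eq:order}
\zeta\leq\eps/H,\qquad\eps\leq\beta,\qquad\ell\beta\leq\min\{1,R/4\},\qquad3R\leq B\leq\Lambda/8.
\end{equation}
Since $\Sigma_\rho=I$, for all $w\in\R^d$ and all bounded $F$ we have
\begin{equation}\label{eq:proj}
\norm w\leq\norm{\phi^\top w}_\infty\leq\sqrt\kappa\norm w,\qquad\norm{\E_\rho[F\phi]-w}\leq\norm{F-\phi^\top w}_\infty.
\end{equation}
We also use a consequence of McDiarmid's inequality. If $\bar X$ is the average of $n'$ i.i.d.\ vectors of norm at most $M$ and $p\leq1/4$, then with probability at least $1-p$,
\begin{equation}\label{eq:conc}
\norm{\bar X-\E\bar X}\leq3M\sqrt{\log(1/p)/n'}.
\end{equation}

The warm start is standard approximate policy iteration \citep{bt96,lsw20}, run with log-linear policies.
\begin{lemma}\label{lem:warm}
With $O(H^3\eps^{-2}\log(8/\delta))$ queries in expectation, one can compute $\bar w$ such that $\norm{\phi^\top\bar w-Q^\star}_\infty\leq\beta$ with probability at least $1-\delta/4$.
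\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:warm}]
Let $D_k=H(1-\frac1{2H})^k$ and $e_k=D_k/(6H^2)$, and let $k_0$ be the first index with $D_{k_0}\leq\beta/2$. For $k\leq k_0$ we have $e_k\geq\beta/(24H^2)\geq4\sqrt\kappa\zeta$. Start from the uniform policy $\pi^{(0)}$. For $k=0,\dots,k_0$, let $v_k$ be the average of $Hr(s_\tau,a_\tau)\phi(s_0,a_0)$ over
\[n_k=\lceil36\kappa^2H^2e_k^{-2}\log(1/p_k)\rceil,\qquad p_k=\delta2^{k-k_0-3},\]
rollouts of $\pi^{(k)}$, and let $\pi^{(k+1)}$ have parameter $v_k\log|\A|/e_k$. Return $\bar w=v_{k_0}$.

Write $Q^{(k)},V^{(k)}$ for the value functions of $\pi^{(k)}$. The conditional mean of $v_k$ is $\E_\rho[Q^{(k)}\phi]$. By \eqref{eq:proj} and \eqref{eq:conc}, with probability at least $1-\delta/4$ we have, for all $k\leq k_0$,
\[\norm{\phi^\top v_k-Q^{(k)}}_\infty\leq e_k/2+(\sqrt\kappa+1)\zeta\leq e_k.\]
Then \eqref{eq:soft} gives $\ip{\pi^{(k+1)},Q^{(k)}}\geq\max_aQ^{(k)}(\cdot,a)-3e_k$. Use this bound for the first term in \eqref{eq:pdl}, and bound each later inner product below by $-3e_k$. We obtain
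\[V^{(k+1)}\geq\max_aQ^{(k)}(\cdot,a)-3He_k\geq V^\star-\gamma\norm{V^\star-V^{(k)}}_\infty-\frac{D_k}{2H}.\]
By induction, $\norm{V^\star-V^{(k)}}_\infty\leq D_k$, so $\norm{\phi^\top\bar w-Q^\star}_\infty\leq e_{k_0}+D_{k_0}\leq\beta$. The expected cost $(H+1)\sum_kn_k$ is at most of order
\[\frac{\kappa^2H^7}{\beta^2}\sum_{j\geq0}\Big(1-\frac1{2H}\Big)^{2j}\Big(j+\log\frac8\delta\Big)=O\Big(\frac{\kappa^2H^9}{\beta^2}\log\frac8\delta\Big).\qedhere\]
\end{proof}

From now on, we suppose that the warm start has succeeded. By \eqref{eq:soft}, we have $\norm{\bar V-V^\star}_\infty\leq(\ell-1)\beta$ and $\ip{\pi^0,Q^\star}\geq V^\star-\ell\beta$. Moreover, optimal actions are within $2\beta$ of the maximum of $\bar Q_s$. It follows that
\begin{equation}\label{eq:warm}
\norm{\bar V-V^\star}_\infty\leq\ell\beta,\qquad\norm y_\infty\leq\ell\beta,\qquad\norm{V^\star-V^0}_\infty\leq R/2,\qquad\KL(\pi^\star_s,\pi^0_s)\leq\ell.
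\end{equation}

Phases 2 and 3 involve at most $5mT$ averages over $n$ draws: the two at each checkpoint in Phase 2, the vectors $\widetilde u_t$, and the averages of $(g_t/\Lambda,\phi^t)$ under $\widehat\mu_t$ and $\widehat P_t(\cdot|z_i)$. Call such an average \emph{accurate} if it is within $M/(2\sqrt\kappa T)$ of its conditional mean, where $M$ is the supremum of the norm of its summand given the past. By \eqref{eq:conc}, all of them are accurate with probability at least $1-\delta/4$.

Let $u_t^\circ=w^{\theta_t}-\bar w$ and $\varsigma(z)^2=2\gamma^2\Var_zV^\star+4H$. The next lemma is responsible for the leading term of the sample complexity.
\begin{lemma}\label{lem:reg}
If the averages of Phase 2 are accurate, then $\sqrt H\leq\sigma_i\leq\varsigma(z_i)$ for all $i$. Moreover, with conditional probability at least $1-\delta/4$,
\[|\widehat y_i-y(z_i)|\leq17\eps\sigma_iH^{-3/2}\qquad\forall i.\]
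\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:reg}]
The function $\bar V$ is within $1$ of $V^\star$, so its range has length at most $2H$. Accuracy with $M\leq2H^2$ gives
\[\gamma^2\Var_{z_i}\bar V+H\leq\sigma_i^2\leq\gamma^2\Var_{z_i}\bar V+3H\leq\varsigma(z_i)^2.\]

Let $\psi=\phi-\gamma P\phi^0$. Since $g_0=0$, equations \eqref{eq:res} and \eqref{eq:key} give $\norm{y-\psi^\top u_0^\circ}_\infty\leq2\zeta$. By \eqref{eq:res}, \eqref{eq:proj} and \eqref{eq:warm}, $\norm{u_0^\circ}\leq H\ell\beta+\zeta\leq R$. Accuracy gives $\norm{\widehat\psi_i-\psi(z_i)}\leq1/(2T)$, and $T\geq H\kappa R/\eps$. Hence
\[|y(z_i)-\widehat\psi_i^\top u_0^\circ|\leq2\zeta+\frac R{2T}\leq\frac{3\eps}{\sqrt dH}.\]
We can therefore write
\[y(z_i)/\sigma_i=x_i^\top u_0^\circ+a_i,\qquad Y_{ij}/\sigma_i=x_i^\top u_0^\circ+a_i+\xi_{ij},\qquad|a_i|\leq3\eps d^{-1/2}H^{-3/2}.\]
Conditionally on the earlier draws, the $\xi_{ij}$ are independent and centered, with variance at most $1$ and $|\xi_{ij}|\leq2\sqrt H$. Setting $W=G^{-1/2}\sum_{k,j}x_k\xi_{kj}$, we have
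\begin{equation}\label{eq:dec}
\frac{\widehat y_i-y(z_i)}{\sigma_i}=-a_i+x_i^\top G^{-1}\sum_kN_kx_ka_k+x_i^\top G^{-1/2}W.
\end{equation}
The design guarantees $x_i^\top G^{-1}x_i\leq2d/N$, and $\sum_kN_k\leq2N$. By the Cauchy--Schwarz inequality, the second term in \eqref{eq:dec} has absolute value at most $(2d/N)^{1/2}(\sum_kN_ka_k^2)^{1/2}\leq6\eps H^{-3/2}$.

For the third term, fix a unit vector $e$. The sum $e^\top W$ has variance at most $1$, and its summands are bounded by $2\sqrt{2dH/N}\leq\sqrt{2/L}$. By Bernstein's inequality, with probability at least $1-2\exp(-L)$,
\[|e^\top W|\leq\sqrt{2L}+\tfrac23\sqrt{2L}\leq\tfrac52\sqrt L.\]
If $m\leq5^d$, apply this to the directions of the vectors $G^{-1/2}x_i$. Otherwise, apply it to a $1/2$-net of the unit sphere of size at most $5^d$, which gives $\norm W\leq5\sqrt L$. In both cases, with probability at least $1-\delta/4$, the third term has absolute value at most $5\sqrt{2dL/N}\leq8\eps H^{-3/2}$ for all $i$.
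\end{proof}

We next control the policy update under a crude bound on the error of the critic. The telescoping argument follows \citet{agarwal21} and \citet{xiao22}.
\begin{lemma}\label{lem:npg}
Let $t\leq T$ and suppose that $\norm{\widehat Q^k-Q^k}_\infty\leq B$ for all $k<t$. Then $\norm{V^\star-V^t}_\infty\leq\Lambda/2$. If $t=T$, then also
\[\frac1T\sum_{k<T}\ip{\widehat Q^k_s,\pi^\star_s-\pi^k_s}\leq\frac{3\eps}H\qquad\forall s\in\S.\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:npg}]
Fix $k<t$ and $s$, and let $v=\pi^{k+1}_s-\pi^k_s$. Identity \eqref{eq:three} with $p=\pi^k_s$ and Pinsker's inequality give $\eta\ip{\widehat Q^k_s,v}\geq\norm v_1^2$. Thus
\[\ip{Q^k_s,v}\geq\norm v_1^2/\eta-B\norm v_1\geq-\eta B^2/4.\]
As this holds at every state, \eqref{eq:pdl} yields
\begin{equation}\label{eq:mono}
V^{k+1}(s)-V^k(s)\geq\ip{Q^k_s,v}-(H-1)\eta B^2/4\geq-H\eta B^2/4.
\end{equation}
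Since $TH\eta B^2=\Lambda$, we obtain $V^\star-V^t\leq R/2+\Lambda/4\leq\Lambda/2$.

Now let $K_k=\KL(\pi^\star_s,\pi^k_s)$. Using \eqref{eq:three} with $p=\pi^\star_s$, Pinsker's inequality and \eqref{eq:mono},
\begin{align*}
\ip{\widehat Q^k_s,\pi^\star_s-\pi^k_s}&\leq\frac{K_k-K_{k+1}}\eta+\ip{Q^k_s,v}+B\norm v_1-\frac{\norm v_1^2}{2\eta}\\
&\leq\frac{K_k-K_{k+1}}\eta+V^{k+1}(s)-V^k(s)+H\eta B^2.
\end{align*}
By \eqref{eq:warm}, the sum over $k<T$ is at most $\ell/\eta+R/2+\Lambda\leq3\Lambda$.
\end{proof}

\begin{lemma}\label{lem:critic}
Suppose that all averages are accurate and that the conclusion of Lemma~\ref{lem:reg} holds. Then, for every $t<T$, the program \eqref{eq:lp} is feasible and:
\begin{enumerate}
\item[(a)] $\norm{\widehat Q^t-Q^t}_\infty\leq B$ and $\norm{u_t}\leq\Lambda$;
\item[(b)] $\res^t\widehat Q^t(z_i)\leq38\eps\,\varsigma(z_i)H^{-3/2}$ for all $i$;
\item[(c)] $\ip{\pi^t,\widehat Q^t}(\mu)-\eps\leq J_t+\bar V(\mu)\leq V^t(\mu)+2\eps$.
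\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:critic}]
We use induction on $t$. Part (a) for the earlier iterations and Lemma~\ref{lem:npg} give $\norm{V^\star-V^t}_\infty\leq\Lambda/2$. Since $V^t\leq\ip{\pi^t,Q^\star}\leq V^\star$, it follows that $\norm{g_t}_\infty\leq\Lambda/2+\beta+\ell\beta\leq\Lambda$.

By \eqref{eq:res} and \eqref{eq:key},
\[(Q^t-\bar Q)(z)=H\,\E_{\pi^t}\big[y(s_\tau,a_\tau)+\gamma g_t(s_{\tau+1})\,\big|\,(s_0,a_0)=z\big].\]
The estimate $\widetilde u_t$ omits only the term in $y$. By \eqref{eq:proj}, \eqref{eq:warm} and accuracy with $M\leq\sqrt\kappa H\Lambda$,
\[\norm{\widetilde u_t-u_t^\circ}\leq H\ell\beta+\zeta+\eps/2\leq R.\]
So $u_t^\circ$ lies in the box of \eqref{eq:lp}, and every $u$ in the box has $\norm{u-u_t^\circ}\leq2\sqrt dR$. For such $u$,
\[\norm{\bar Q+\phi^\top u-Q^t}_\infty\leq2\kappa R+\zeta\leq B,\qquad\norm u\leq\norm{\phi^\top u}_\infty\leq B+\Lambda/2+\beta\leq\Lambda.\]

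The function $f_{t,u}$ is the inner product of $(g_t/\Lambda,\phi^t)$, of norm at most $\sqrt{2\kappa}$, with $(\Lambda,u)$, of norm at most $\sqrt2\Lambda$. Accuracy thus gives, for all $u$ in the box,
\begin{equation}\label{eq:cheap}
|f_{t,u}(\widehat\mu_t)-f_{t,u}(\mu)|\leq\eps/H,\qquad|\widehat P_tf_{t,u}(z_i)-Pf_{t,u}(z_i)|\leq\eps/H.
\end{equation}
Note that $\eps/H\leq\eps\sigma_iH^{-3/2}$. By \eqref{eq:key} and Lemma~\ref{lem:reg}, the left-hand side of the $i$-th constraint is within $18\eps\sigma_iH^{-3/2}$ of $\res^t(\bar Q+\phi^\top u)(z_i)$. At $u=u_t^\circ$, this residual is at most $2\zeta\leq2\eps/H$. Hence $u_t^\circ$ is feasible, and (a) and (b) follow.

Finally, $f_{t,u}+\bar V=\ip{\pi^t,\bar Q+\phi^\top u}$. The first inequality in (c) is \eqref{eq:cheap} at $u_t$. The second follows from $J_t\leq f_{t,u_t^\circ}(\widehat\mu_t)$, \eqref{eq:cheap} and Assumption~\ref{ass:bias}.
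\end{proof}

The last lemma shows that the checkpoints can be reweighted to represent $d^\star_\mu$. The algorithm never needs these weights. The lemma concerns the residual under the fixed policy $\pi^\star$, so no uniform bound over the iterates is required.
\begin{lemma}\label{lem:weights}
Let $\omega_i=d^\star_\mu(z_i)/(m\chi(z_i))$. With probability at least $1-\delta/4$, we have $\sum_i\omega_i\leq2$ and $\sum_i\omega_i\varsigma(z_i)\leq4\sqrt H$, and every $q=\bar Q+\phi^\top u$ with $\norm u\leq\Lambda$ satisfies
\[\E_{d^\star_\mu}[\res^\star q]\leq\sum_i\omega_i\,\res^\star q(z_i)+\eps/H.\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:weights}]
On the support of $d^\star_\mu$ we have $\gamma PV^\star(s,a)=V^\star(s)-r(s,a)$. Applying \eqref{eq:flow} to $(V^\star)^2$ gives
\[\gamma^2\E_{z\sim d^\star_\mu}\Var_zV^\star\leq\E_{d^\star_\mu}\big[V^\star(s)^2-(V^\star(s)-r(s,a))^2\big]\leq2H.\]
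Hence $\E_{d^\star_\mu}\varsigma\leq\sqrt{8H}\leq3\sqrt H$. Also, $\varsigma\leq2H$ everywhere.

Write $\res^\star q=\res^\star\bar Q+u^\top(\gamma P\phi^\star-\phi)$, where $\norm{\res^\star\bar Q}_\infty\leq2\beta\leq\Lambda$. The vector-valued function
\[X=\big(\res^\star\bar Q/\Lambda,\ \gamma P\phi^\star-\phi,\ 1,\ \varsigma/(2H)\big)\]
has norm at most $3\sqrt\kappa$ and is fixed before the checkpoints are drawn. By \eqref{eq:conc} with $M=3C\sqrt\kappa$, we have $\norm{\sum_i\omega_iX(z_i)-\E_{d^\star_\mu}X}\leq1/(2T)$ with probability at least $1-\delta/4$. The last two coordinates give the first two claims. The inner product with $(\Lambda,u,0,0)$ gives the third.
\end{proof}

We can now combine the lemmas.
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With probability at least $1-\delta$, the warm start succeeds, all averages are accurate, and the conclusions of Lemmas~\ref{lem:reg} and~\ref{lem:weights} hold. We work on this event. Let $\Gamma_t=\ip{\pi^\star-\pi^t,\widehat Q^t}$, so that $\res^\star\widehat Q^t=\res^t\widehat Q^t+\gamma P\Gamma_t$. By \eqref{eq:flow} applied to $\ip{\pi^\star,\widehat Q^t}$, and by Lemmas~\ref{lem:critic} and~\ref{lem:weights},
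\begin{align*}
V^\star(\mu)-\ip{\pi^t,\widehat Q^t}(\mu)&=\Gamma_t(\mu)+H\,\E_{d^\star_\mu}[\res^\star\widehat Q^t]\\
&\leq\Gamma_t(\mu)+\eps+H\sum_i\omega_i\Big(38\eps\,\varsigma(z_i)H^{-3/2}+\gamma P\Gamma_t(z_i)\Big)\\
&\leq153\eps+\Gamma_t(\mu)+\gamma H\sum_i\omega_iP\Gamma_t(z_i).
\end{align*}
The weights are nonnegative and do not depend on $t$. By Lemma~\ref{lem:npg}, the average of the last line over $t<T$ is at most $153\eps+3\eps/H+6\eps\leq161\eps$. If $\pi^{\hat t}$ is the returned policy, Lemma~\ref{lem:critic}(c) gives
\[V^{\hat t}(\mu)+2\eps\geq J_{\hat t}+\bar V(\mu)\geq\frac1T\sum_{t<T}J_t+\bar V(\mu)\geq V^\star(\mu)-162\eps.\]

In expectation, Phase 1 uses $O(H^3\eps^{-2}\log(8/\delta))$ queries, Phase 2 uses at most $N+2m(n+1)$, and Phase 3 uses $Tn(m+H+2)$. The bound follows since $L=O(\min\{d,\log(C\kappa H\ell)\}+\log(1/\delta))$.
\end{proof}

For Theorem~\ref{thm:all}, we construct near-optimal policies that act uniformly wherever the choice of action matters little. We then show that the discounted number of visits to the remaining states is linear in the features.
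\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\unif$ be the uniform policy. Set $\chi=(\chi_1+\chi_2)/2$, where $\chi_1=d^{\unif}_\mu$ and $\chi_2$ is the law of the state-action pair at time $\tau+\tau'+1$ when $(s_0,a_0)\sim\rho$ and $\unif$ is followed. Here $\tau'$ is an independent copy of $\tau$. A draw from $\chi$ costs $O(H)$ queries in expectation.

For bounded $g:\S\to\R$, define
\[\G g(z)=\E_{\unif}\Big[\sum_{h\geq1}\gamma^hg(s_h)\,\Big|\,(s_0,a_0)=z\Big],\qquad q_g=Q^{\unif}+\G g.\]
Then $q_g$ is the unique bounded solution of $q=r+\gamma P(\ip{\unif,q}+g)$. Let $\gap(q)=\max_aq(\cdot,a)-\ip{\unif,q}$. We claim that
\begin{equation}\label{eq:claim}
0\leq g\leq\gap(q_g)\quad\Longrightarrow\quad q_g\text{ is the Q-function of a stationary policy.}
\end{equation}
Indeed, let $\pi$ play a maximizer of $q_g$ with probability $g/\gap(q_g)$, where $0/0=0$, and a uniform action otherwise. Then $\ip{\pi,q_g}=\ip{\unif,q_g}+g$, so $q_g=Q^\pi$.

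Fix $c>0$, and let $q$ be the fixed point of the contraction
\[q\mapsto r+\gamma P\max\big\{\ip{\unif,q},\ \max_aq(\cdot,a)-c\big\}.\]
Then $q=q_g$ with $g=\max\{\gap(q)-c,0\}$. The policy $\pi_c$ given by \eqref{eq:claim} is uniform outside $E=\{s:g(s)>0\}$. It satisfies $V^{\pi_c}\geq\max_aQ^{\pi_c}(\cdot,a)-c$, so $V^{\pi_c}\geq V^\star-cH$ by \eqref{eq:pdl}.

Let $f:\S\to[0,1]$ vanish outside $E$, and put $g'=g+cf/H$. We have $q_{g'}=q+(c/H)\G f$ and $0\leq\G f\leq H-1$. On $E$, this gives
\[\gap(q_{g'})\geq g+c-c(H-1)/H\geq g',\]
and outside $E$ we have $g'=0$. By \eqref{eq:claim}, $\G f$ is a multiple of a difference of two Q-functions, so $\G f=\phi^\top w$ for some $w$. As $\G f\geq0$,
\[\norm{\G f}_\infty^2\leq\kappa\norm w^2=\kappa\,\E_\rho[(\G f)^2]\leq\kappa\norm{\G f}_\infty\E_\rho[\G f].\]
By rescaling, every bounded $f\geq0$ that vanishes outside $E$ satisfies
\begin{equation}\label{eq:dom}
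\gamma Pf\leq\G f\leq\kappa\,\E_\rho[\G f].
\end{equation}

Fix a pair $z$, and let $U$ be the state value function of $\unif$ for the reward $\mathbf 1_{\{z\}}$. Then
\[U(\mu)=H\chi_1(z),\qquad\E_\rho[\G U]=\sum_{h\geq1}h\gamma^h\Pr\nolimits_{\unif,\rho}\big((s_h,a_h)=z\big)=\gamma H^2\chi_2(z).\]
The corresponding action values are nonnegative and average to $U$, so they are at most $|\A|U$. Apply \eqref{eq:pdl} to this reward, and then \eqref{eq:dom} to $f=U\mathbf 1_E$ for the terms with $h\geq1$:
\[Hd^{\pi_c}_\mu(z)\leq U(\mu)+(|\A|-1)\,\E_{\pi_c,\mu}\sum_{h\geq0}\gamma^hf(s_h)\leq|\A|\,U(\mu)+|\A|H\kappa\,\E_\rho[\G U].\]
Therefore $d^{\pi_c}_\mu\leq2|\A|\kappa H^2\chi$ for every $c>0$.

Since $\S$ is countable, $\pi_c$ converges pointwise to a policy $\pi^\star$ along some sequence $c\to0$. By Scheff\'e's lemma, the laws of finite trajectories converge in total variation, so values and visitation probabilities converge. Hence $\pi^\star$ is optimal and satisfies the same bound. The last claim follows from Theorem~\ref{thm:upper} with accuracy $\min\{\eps/200,(100\kappa H^3\ell)^{-1}\}$.
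\end{proof}

The lower bound combines the slowly leaking states of \citet{azar13} with the hypercube construction for linear bandits \citep[Chapter~24]{ls20}. The vertex of the hypercube is chosen over $J$ steps.
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Construction.} Let $K=\lfloor d/(3k)\rfloor$, $\Delta=16\eps\leq H/6$ and $\A=\{\pm1\}^b$. There is an absorbing state $\bot$ with zero reward, and there are $K$ trees. The states at depth $j\in\{0,\dots,J\}$ of tree $i$ are the pairs $(i,x)$ with $x\in\{\pm1\}^{bj}$. At depth $j<J$, an action $a$ gives zero reward and appends $a$ to $x$. At a leaf $(i,x)$, every action gives reward $1$, and the agent stays with probability $p_{i,x}$ or else moves to $\bot$.

The family is indexed by $\alpha\in\{\pm1\}^{K\times k}$. We set
\[U_{i,x}=\frac H2+\frac\Delta k\ip{\alpha_i,x}\in\Big[\frac H3,\frac{2H}3\Big],\qquad1-p_{i,x}=\frac1\gamma\Big(\frac1{U_{i,x}}-\frac1H\Big)\in\Big[\frac1{2H},\frac12\Big],\]
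so that the value of the leaf is $U_{i,x}$. The law $\mu$ spreads mass $1/2$ uniformly over the roots and mass $1/4$ uniformly over all tree states, and it gives mass $1/4$ to $\bot$.

\emph{Assumptions.} Let $e_i$ and $e_{i,j}$ be standard basis vectors of $\R^K$ and $\R^{K(J+1)}$. At depth $j<J$, set
\[\phi((i,x),a)=\big(e_{i,j},\ \gamma^{J-j}e_i\otimes(x,a,0)\big),\]
where $(x,a,0)$ is padded with zeros to length $k$. At a leaf, set $\phi=(e_{i,J},e_i\otimes x)$, and at $\bot$ set $\phi=0$. These vectors span a space of dimension $K(J+1+k)\leq d$.

Under a log-linear policy, the law of the action at $(i,x)$ depends only on $i$ and $j$. Hence, for $j<J$,
\[Q^{\pi_\theta}((i,x),a)=\gamma^{J-j}\frac\Delta k\ip{\alpha_i,(x,a,0)}+c_{i,j}\]
for numbers $c_{i,j}$ that do not depend on $x$ or $a$. Together with the leaf values, this shows that $\zeta=0$. If $J=1$, all policies have the same Q-function.

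An optimal design gives $\kappa\leq d$. Each tree has at most $2^{k+1}$ states and visitation probability at most $1/K$, so $d^\star_\mu\leq2^{k+b+3}\chi$. None of $\mu,\rho,\chi$ depends on $\alpha$.

\emph{Information bound.} Let $Z_{il}$ be the probability that the returned policy, started at root $i$, reaches a leaf with $x_l\neq\alpha_{il}$. Let $Z\in[0,1]$ be the average of the $Z_{il}$. Since $\gamma^J\geq1/2$, the suboptimality of this policy is at least $\gamma^J\Delta Z\geq8\eps Z$. An algorithm as in the statement thus has $\E_\alpha Z\leq\frac18+\frac1{10}<\frac14$ for all $\alpha$.

Let $\alpha'$ differ from $\alpha$ only in entry $(i,l)$. Only queries at leaves of tree $i$ distinguish the two MDPs. There, the staying probabilities satisfy $|p-p'|\leq18\Delta/(\gamma kH^2)$, so the divergence per query is at most
\[\frac{(p-p')^2}{p'(1-p')}\leq\frac{2025\Delta^2}{k^2H^3}=:D.\]
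Let $M_i$ be the number of queries in tree $i$, and let $\bar M=\max_\alpha\E_\alpha\sum_iM_i$, which we may assume finite. The chain rule for the $\KL$ divergence and Pinsker's inequality give
\[\E_\alpha Z_{il}+\E_{\alpha'}Z_{il}\geq1-\sqrt{D\,\E_\alpha[M_i]/2}.\]
Averaging over $\alpha,i,l$ and using Jensen's inequality, we obtain $\frac12\geq1-\sqrt{D\bar M/(2K)}$. Since $Kk\geq d/6$, we conclude that
\[\bar M\geq\frac K{2D}\geq10^{-7}\,\frac{dkH^3}{\eps^2}.\qedhere\]
\end{proof}

\section{Conclusion}
\label{sec:conc}
At high accuracy, linear Q-functions are enough for NPG with log-linear policies to attain the tabular sample complexity, with the feature dimension in place of the number of state-action pairs. Distribution mismatch costs a logarithmic factor, which no algorithm can avoid. It remains open to find the right order of the additive term, to remove its polynomial dependence on $|\A|$ in Theorem~\ref{thm:all}, and to decide whether the same rates hold when a state cannot be queried repeatedly.

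\end{document}
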